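# Sharp Limits of an Exact Theory of Causal Emergence for Positive Definite Linear Systems with Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear system with Gaussian noise, Liu, Yuan and Zhang gave a spectral formula for the largest causal emergence attainable by an orthogonal coarse-graining $W$. It is exact when the dynamical matrix $A$ and the noise covariance $\Sigma$ share an orthonormal eigenbasis, and the general case was left open. We determine how far such a formula can be taken when $A$ is symmetric positive definite and the macro dynamics is $WAW^T$, with no closure condition.

First, we find the exact worst-case error of the spectral formula when $\Sigma$ has condition number at most $\chi$. For every macro dimension it is $\ln\ln\chi-\ln 2\pi+o(1)$ nats as $\chi\to\infty$. Second, coarse-graining $N\ge2$ independent systems jointly, rather than one by one, gains less than $(N-1)\ln\frac{N}{N-1}$ nats per macro variable. With dimension and noise unrestricted, this constant is sharp, even for identical copies. For two copies it is one bit. Third, every formula that is unchanged by taking independent copies, as the known eigenvalue and singular value formulas are, has worst-case error at least $1/2$ nat. A variational form of the spectral formula attains $1/2$.

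*Keywords:* Causal Emergence, Effective Information, Linear Stochastic Iteration System, Coarse-graining, Superadditivity.

## 1 Introduction

A brain, a flock or a heated solid can often be described more reliably by a few collective variables than by all of its components. This idea has been quantified through effective information [2], information decomposition [3] and dynamical independence [4]. We work with effective information. In that approach, causal emergence occurs when a coarse-grained model has more effective information than the microscopic one.

The amount of emergence depends on the coarse-graining, which therefore has to be optimized. Neural networks can do this numerically [5], but solvable models are needed to judge their output. Liu, Yuan and Zhang [1] developed such a model for linear dynamics with Gaussian noise. For orthogonal coarse-grainings, their Theorem 5.1 states a bound in terms of the eigenvalues of $A\Sigma^{-1/2}$, with equality when $A$ and $\Sigma$ share their eigenvectors. They left open an analytical solution in the remaining case, where the directions that best retain the signal are not principal directions of the noise. Later work [6] uses a formula in the singular values of $A^T\Sigma^{-1}A$.

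This paper finds the limits of such formulas for orthogonal coarse-grainings of systems with symmetric positive definite $A$.

1. The worst-case error of the formula of [1] is an exactly characterized function of the noise condition number. It grows like an iterated logarithm (Theorem 3.1). The error of the singular value formula is at least as large.
2. Independent systems can have more emergence together than apart. For $N$ systems, the supremum of the gain is exactly $(N-1)\ln\frac N{N-1}$, and identical copies approach it (Theorem 3.2).
3. Among all formulas that are invariant under taking independent copies, the best uniform error is exactly half a nat (Theorem 3.3).

Several earlier ideas enter the proofs. The Kantorovich inequality, whose determinant form is in [7], bounds the first error by $\ln\cosh(\frac14\ln\chi)$. The smaller order $\ln\ln\chi$ reflects the classical gap between real interpolation norms with exponents $1$ and $2$ [8]. The upper bound in Theorem 3.3 applies Nikolov's ellipsoid relaxation and rounding [9] to a body determined by the noise. Frames with uniformly small minors appear in the work of Pełczyński and Szarek [10]. Our main example is a random system whose copies can use entangled vectors, as in counterexamples to additivity in quantum information [11]. To our knowledge, the sharp bounds on causal emergence and the construction for identical copies are new.

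## 2 Basic Notions and Problem Formulation

### 2.1 Linear systems and orthogonal coarse-graining

A system $(A,\Sigma)$ evolves in $\mathbb R^n$ by
$$x_{t+1}=Ax_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma),$$
with $A$ invertible and $\Sigma$ positive definite. Its *noise condition number* is $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.

**Definition 2.1** (Positive system). A system is *positive* if $A$ is symmetric positive definite.

The random walk and heat dissipation models of [1] are positive.

An orthogonal coarse-graining is a map $y_t=Wx_t$ with $W\in\mathbb R^{k\times n}$ and $WW^T=I_k$. Its macro parameters are $A_M=WAW^T$ and $\Sigma_M=W\Sigma W^T$. By [1, Theorem 3.1], its causal emergence is
$$\Delta\mathcal J(W)=\frac1k\ln\frac{|\det WAW^T|}{\sqrt{\det W\Sigma W^T}}-m,\qquad m=\frac1n\ln\frac{|\det A|}{\sqrt{\det\Sigma}}. \tag{2.1}$$
As in the random experiments of [1], every orthogonal $W$ is admitted. We do not impose the closure relation $WA=A_MW$.

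**Definition 2.2** (Maximal causal emergence). Put $V_0=1$ and, for $1\le k\le n$,
$$V_k=\max_{WW^T=I_k}\frac{|\det WAW^T|}{\sqrt{\det W\Sigma W^T}},\qquad \Delta\mathcal J_k^*=\frac1k\ln V_k-m.$$

Multiplying $A$ by a positive scalar does not change (2.1), so all our examples can be made stable.

### 2.2 Spectral formulas

Let $d_1,\dots,d_n$ be the eigenvalues of $A\Sigma^{-1/2}$, in order of decreasing modulus. The formula of [1, Theorem 5.1] is
$$\mathcal S_k=\frac1k\sum_{i\le k}\ln|d_i|-m .$$
The formula in [6, Eq. (2.9)] replaces $|d_i|$ by the singular values of $\Sigma^{-1/2}A$. By Weyl's product inequality it is at least $\mathcal S_k$.

### 2.3 Independent systems

Independent systems $(A_j,\Sigma_j)$, $j=1,\dots,N$, form the joint system $(\bigoplus_jA_j,\bigoplus_j\Sigma_j)$.

**Definition 2.3** (Separate coarse-graining). A coarse-graining of the joint system is *separate* if $W=\bigoplus_jW_j$. The macro dimensions $k_j\ge0$ of the blocks may be chosen freely, subject to $\sum_jk_j=k$. The optima over separate $W$ are
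$$V_k^{\rm sep}=\max_{\sum k_j=k}\prod_jV_{k_j}(A_j,\Sigma_j),\qquad \Delta\mathcal J_k^{\rm sep}=\frac1k\ln V_k^{\rm sep}-m,$$
where $m$ refers to the joint system.

**Definition 2.4** (Intensive formula). A real-valued function $F_k(A,\Sigma)$ is *intensive* if, for every $N$,
$$F_{Nk}(I_N\otimes A,\,I_N\otimes\Sigma)=F_k(A,\Sigma).$$

Both formulas of Section 2.2 are intensive. So is every function of $k/n$ and the normalized spectral distributions of matrices built from $A$ and $\Sigma$ by sums, products and matrix functions. No continuity or computability is required.

We ask how accurate $\mathcal S_k$ is, and how accurate any intensive formula can be.

## 3 Maximal causal emergence

Write $\sigma_k(X)$ for the $k$-th elementary symmetric function of the eigenvalues of $X$. We use two standard facts. The Cauchy–Binet formula gives
$$\sigma_k\Big(\sum_az_az_a^T\Big)=\sum_{|S|=k}\det\operatorname{Gram}(z_a:a\in S). \tag{3.1}$$
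Also, $\sigma_k^{1/k}$ is concave on the cone of positive semidefinite matrices [12].

### 3.1 Causal emergence as a volume

Set
$$h=\tfrac12\ln\Sigma,\qquad B=\Sigma^{-1/4}A\Sigma^{-1/4}.$$
Then $B$ has eigenvalues $d_i$, and $m=\frac1n\ln|\det B|$. Conversely, any symmetric $h$ and positive definite $B$ define a positive system. Let
$$q(u)=\sqrt{(u^Te^{h}u)(u^Te^{-h}u)}=\min_{\tau\in\mathbb R}\,u^T\cosh(h-\tau I)\,u,\qquad \mathcal K=\{u:q(u)\le1\}. \tag{3.2}$$
The two expressions for $q$ agree by the arithmetic–geometric mean inequality. Thus $\mathcal K$ is a compact union of ellipsoids, contained in the unit ball.

**Lemma 3.1** (Volume form). *For every system,*
$$V_k=\max\{|\det U^TBU|:\ U=(u_1,\dots,u_k),\ u_i\in\mathcal K\}.$$
*If $A$ is symmetric, then $\Delta\mathcal J_k^*\le\mathcal S_k$.*

*Proof.* For $U$ of rank $k$, the ratio
$$\rho(U)=\frac{|\det U^TBU|}{\sqrt{\det(U^Te^hU)\det(U^Te^{-h}U)}} \tag{3.3}$$
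depends only on the column space of $U$. Substituting $U=\Sigma^{1/4}W^T$ shows that its maximum is $V_k$.

By Hadamard's inequality, the denominator is at most $\prod_iq(u_i)$. Equality holds for a basis of the column space that diagonalizes both positive forms. Such a basis exists and can be scaled so that $q(u_i)=1$. This proves the formula.

If $B$ is symmetric, its singular values are the $|d_i|$. Hence $|\det U^TBU|\le\det(U^TU)\prod_{i\le k}|d_i|$, and $\det(U^TU)\le1$ because $|u_i|\le1$. ∎

The next lemma says that widely separated noise levels cannot be mixed within one macro variable.

**Lemma 3.2** (Separated noise levels). *Let $\mathbb R^n=E_1\oplus\dots\oplus E_r$ be an orthogonal decomposition and let $B_0\succeq0$. Take $B=B_0+s^{-1}I$, and let $h$ act on $E_c$ as multiplication by $sc$. Then, for each $k$,*
$$\lim_{s\to\infty}V_k=\max\Big\{\det U^TB_0U:\ \text{each } u_i\text{ is a unit vector in }\textstyle\bigcup_cE_c\Big\}.$$

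*Proof.* Every unit vector of $E_c$ lies in $\mathcal K$, which gives the lower bound. If $u$ has components $u^{(c)}\in E_c$, then $q(u)^2\ge e^s|u^{(c)}|^2|u^{(c')}|^2$ for $c\ne c'$. So every limit of points of $\mathcal K$ as $s\to\infty$ lies in the unit ball of a single $E_c$. Compactness and Lemma 3.1 give the upper bound. ∎

### 3.2 The error of the spectral formula

For $\chi\ge1$ define
$$v(\chi)=\inf_p\ \max_{\tau\in\mathbb R}\int\operatorname{sech}(t-\tau)\,dp(t),\qquad g(\chi)=-\ln v(\chi),$$
where $p$ ranges over probability measures on $[0,\frac12\ln\chi]$.

**Lemma 3.3.** *For all $\chi\ge1$,*
$$\ln\frac{\ln\chi+4}{2\pi}\le g(\chi)\le\ln\frac{\ln\chi+2\pi}{2\pi}.$$
*Moreover $g(\chi)\le\ln\cosh(\frac14\ln\chi)$, with equality when $\chi\le17+12\sqrt2$.*

The proof is in Appendix A.

**Theorem 3.1** (Exact worst-case error). *Fix $k\ge1$ and $\chi\ge1$. Every positive system of dimension $n>k$ with noise condition number at most $\chi$ satisfies*
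$$0\le\mathcal S_k-\Delta\mathcal J_k^*\le g(\chi).$$
*The supremum of the difference over these systems, with $n$ unrestricted, equals $g(\chi)$.*

*Proof.* The left inequality is in Lemma 3.1. Write $v=v(\chi)$.

(1) *Upper bound.* By (3.2), for every $y\in\mathbb R^n$,
$$\max_{u\in\mathcal K}(y^Tu)^2=\max_\tau\ y^T\operatorname{sech}(h-\tau I)\,y\ \ge\ v|y|^2 .$$
The inequality holds because the spectral measure of $h$ at $y$ is supported in an interval of length $\frac12\ln\chi$. Since $\mathcal K=-\mathcal K$, its convex hull contains the ball of radius $\sqrt v$.

As $B\succ0$, the function $\det U^TBU$ is a nonnegative quadratic form in each column of $U$, and hence convex in that column. Its maximum is therefore unchanged when $\mathcal K$ is replaced by its convex hull. Taking $\sqrt v$ times the leading unit eigenvectors of $B$ gives $V_k\ge v^kd_1\cdots d_k$.

(2) *Sharpness.* Fix $\epsilon>0$. Since $\operatorname{sech}$ is Lipschitz, there are points $t_1,\dots,t_r\in[0,\frac12\ln\chi]$, with $r\ge2$ and repetitions allowed, and probability weights $p_c$ such that
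$$\sum_cp_c\operatorname{sech}(t_c-\tau)\le v+\epsilon\quad\text{for all }\tau .$$
Put $y=(\sqrt{p_c})_c$, and take
$$h=\operatorname{diag}(t_c)\otimes I_k,\qquad B=yy^T\otimes I_k+\epsilon I.$$
Then $d_1=\dots=d_k=1+\epsilon$. Let $u\in\mathcal K$ have blocks $u^{(c)}\in\mathbb R^k$, and let $\tau$ attain the minimum in (3.2). By Cauchy–Schwarz,
$$\Big|\sum_c\sqrt{p_c}\,u^{(c)}\Big|^2\le\sum_cp_c\operatorname{sech}(t_c-\tau)\cdot\sum_c\cosh(t_c-\tau)|u^{(c)}|^2\le v+\epsilon .$$
Thus $u^TBu\le v+2\epsilon$ on $\mathcal K$, and Hadamard's inequality gives $V_k\le(v+2\epsilon)^k$. Let $\epsilon\to0$. ∎

### 3.3 Joint coarse-graining of independent systems

Define
$$\gamma_N=(N-1)\ln\frac N{N-1}.$$
Then $\gamma_2=\ln2$ and $\gamma_N\to1$ as $N\to\infty$.

Our extremal systems come from orthogonal matrices of order $r=Nk$. Cut the $c$-th column $\zeta_c$ of such a matrix into $N$ consecutive pieces of length $k$. Let $Z_c$ be the $k\times N$ matrix with these pieces as columns.

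**Lemma 3.4** (Uniformly small volumes). *Fix $N\ge2$ and $\epsilon>0$. For every sufficiently large $k$, there is an orthogonal matrix of order $Nk$ such that*
$$\det(Z_{c_1}\xi_1,\dots,Z_{c_k}\xi_k)^2\le e^{\epsilon k}\binom{Nk}{k}^{-1}$$
*for all indices $c_1,\dots,c_k$, distinct or not, and all unit vectors $\xi_1,\dots,\xi_k\in\mathbb R^N$.*

The proof is in Appendix B.

**Theorem 3.2** (Sharp gain from joint coarse-graining). *Let $N\ge2$.*

1. *For any $N$ independent positive systems and any total macro dimension $k\ge1$,*
$$0\le\Delta\mathcal J_k^*-\Delta\mathcal J_k^{\rm sep}\le\frac1k\ln\left[\binom{Nk}{k}N^{-k}\right]<\gamma_N .$$
2. *For every $\epsilon>0$ there are a positive system $(A,\Sigma)$ and a macro dimension $k<n$ such that*
$$\Delta\mathcal J_{Nk}^*(I_N\otimes A,\,I_N\otimes\Sigma)>\Delta\mathcal J_k^*(A,\Sigma)+\gamma_N-\epsilon .$$
*For these $N$ copies, $\Delta\mathcal J_{Nk}^{\rm sep}=\Delta\mathcal J_k^*(A,\Sigma)$. Thus $\gamma_N$ is sharp in part 1.*

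*Proof.* (1) *Upper bound.* Choose $u_1,\dots,u_k\in\mathcal K$ optimal for the joint system in Lemma 3.1. Let $u_{ij}$ be the component of $u_i$ in system $j$, and put $a_{ij}=q_j(u_{ij})$, where $q_j$ is (3.2) for that system. A sum of minima is at most the minimum of the sum, so
$$\sum_ja_{ij}\le q(u_i)\le1 .$$

Put $z_i=B^{1/2}u_i$ and $z_{ij}=B^{1/2}u_{ij}$, regarded as vectors of the joint space. Average $\sum_iz_iz_i^T$ over conjugation by the $2^N$ matrices $\bigoplus_j(\pm I)$. The result is $\sum_{i,j}z_{ij}z_{ij}^T$. Concavity and orthogonal invariance of $\sigma_k^{1/k}$, together with (3.1), give
$$V_k=\sigma_k\Big(\sum_iz_iz_i^T\Big)\le\sigma_k\Big(\sum_{i,j}z_{ij}z_{ij}^T\Big)=\sum_{|S|=k}\det\operatorname{Gram}\big(z_{ij}:(i,j)\in S\big).$$

Each Gram determinant factors over the $N$ systems. It vanishes if $S$ takes more vectors from a system than that system has dimensions. In all cases, Lemma 3.1 and homogeneity bound it by $V_k^{\rm sep}\prod_{(i,j)\in S}a_{ij}$.

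The $Nk$ numbers $a_{ij}$ have mean at most $1/N$. Maclaurin's inequality therefore gives
$$V_k\le V_k^{\rm sep}\binom{Nk}kN^{-k}.$$
Finally, $\binom{Nk}kN^{-k}(1-1/N)^{(N-1)k}$ is a binomial probability and is less than $1$. This is the strict inequality in part 1.

(2) *Construction.* Fix $\delta>0$. Take $k$ large and a matrix from Lemma 3.4 with $\delta$ in place of $\epsilon$. Let
$$r=Nk,\qquad n=Nr,\qquad Z=(Z_1,\dots,Z_r)\in\mathbb R^{k\times n},\qquad B_0=Z^TZ.$$
Let $E_c\cong\mathbb R^N$ be the $c$-th group of $N$ coordinates, and form the system of Lemma 3.2.

For one copy, a unit vector $\xi\in E_c$ is mapped by $Z$ to $Z_c\xi$. Lemmas 3.2 and 3.4 give
$$\lim_{s\to\infty}V_k\le e^{\delta k}\binom{Nk}k^{-1}. \tag{3.4}$$
Since $ZZ^T=NI_k$, the matrix $B_0$ has rank $k$. So this limit is positive, while $V_j\to0$ for $j>k$, and every $V_j$ stays bounded. Any unequal division of $Nk$ macro variables gives some copy more than $k$. Hence, for large $s$, the equal division is the best separate one.

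The $N$ copies also have the form of Lemma 3.2, with matrix $I_N\otimes B_0$ and noise eigenspaces $\mathbb R^N\otimes E_c$. In the $c$-th eigenspace take the unit vector
$$u_c=N^{-1/2}\sum_{j=1}^Ne_j\otimes e_j .$$
It reads the $j$-th coordinate of $E_c$ from the $j$-th copy. By construction,
$$(I_N\otimes Z)u_c=N^{-1/2}\zeta_c .$$
The $Nk$ vectors $\zeta_c$ are orthonormal. The joint system therefore has
$$\lim_{s\to\infty}V_{Nk}\ge N^{-Nk}. \tag{3.5}$$

Taking copies does not change $m$. By (3.4) and (3.5), the limiting gain is at least
$$\frac1k\ln\binom{Nk}k-\ln N-\delta .$$
By Stirling's formula this tends to $\gamma_N-\delta$ as $k\to\infty$. Choose $\delta<\epsilon$, then $k$ large, then $s$ large. ∎

### 3.4 The best intensive formula

Theorem 3.2 limits every intensive formula. To match this limit, replace $\Sigma^{1/2}$ in $\mathcal S_k$ by an optimized matrix. For a positive system define
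$$\mathcal R_k=\inf_H\ \frac1k\sum_{i\le k}\ln\lambda_i(AH^{-1})-m,$$
where the eigenvalues are in decreasing order and the infimum is over
$$H\succ0,\qquad 2H\preceq t\Sigma+t^{-1}I\quad\text{for all }t>0.$$
The choice $H=\Sigma^{1/2}$ is admissible, so $\mathcal R_k\le\mathcal S_k$.

**Lemma 3.5.** *On positive systems, $\mathcal R_k$ is intensive and*
$$0\le\mathcal R_k-\Delta\mathcal J_k^*\le\frac1k\ln\frac{k^k}{k!}<1 .$$

The inequalities are the bound of [9] applied to $B^{1/2}\mathcal K$. Appendix C gives a complete proof.

Let
$$\operatorname{err}(\chi)=\inf_{F\text{ intensive}}\ \sup|F_k-\Delta\mathcal J_k^*|,$$
where the supremum is over all $1\le k<n$ and all positive systems with noise condition number at most $\chi$. Write $\operatorname{err}(\infty)$ when the noise is unrestricted.

**Theorem 3.3** (The half-nat limit). *We have $\operatorname{err}(\chi)\le\frac12\min\{1,g(\chi)\}$ and*
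$$\lim_{\chi\to\infty}\operatorname{err}(\chi)=\operatorname{err}(\infty)=\tfrac12 .$$
*The formula $\mathcal R_k-\frac12$ attains $\operatorname{err}(\infty)$.*

*Proof.* By Theorem 3.1 and Lemma 3.5, $\mathcal R_k-\Delta\mathcal J_k^*$ lies in $[0,\min\{1,g(\chi)\}]$. Subtracting the midpoint of this interval gives the upper bounds.

An intensive formula takes the same value on the single system and on the $N$ copies in Theorem 3.2(2). It therefore errs by more than $(\gamma_N-\epsilon)/2$ on one of them. Both have the same finite noise condition number, and $\operatorname{err}$ is nondecreasing. Let $N\to\infty$ and $\epsilon\to0$. ∎

## 4 Results

Three explicit families illustrate the theorems.

### 4.1 Spurious emergence

In Lemma 3.2, take the coordinate axes as the $E_c$, and let $B_0=I+n^{-1/2}\mathbf 1\mathbf 1^T$. Every principal minor of order $k$ equals $1+k/\sqrt n$. In the limit $s\to\infty$,
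$$\Delta\mathcal J_k^*\le n^{-1/2}\quad\text{for every }k,\qquad \mathcal S_1=\Big(1-\frac1n\Big)\ln(1+\sqrt n).$$
The spectral formula can thus report arbitrarily strong emergence when the true emergence is arbitrarily small at every macro dimension.

### 4.2 Two copies of a four-variable system

Again use the coordinate axes in Lemma 3.2, now with
$$B_0=\begin{pmatrix}1&-\frac12&-\frac12&0\\-\frac12&1&-\frac12&0\\-\frac12&-\frac12&1&0\\0&0&0&\frac34\end{pmatrix}.$$
All principal minors of order two equal $3/4$, so $V_2\to3/4$.

For two copies use the vectors $\xi_i\otimes e_i$, where $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ are unit vectors at mutual angles of $120^\circ$ and $\xi_4$ is any unit vector. Their Gram determinant with respect to $I_2\otimes B_0$ is
$$\frac{27}{32}\cdot\frac34=\frac98\Big(\frac34\Big)^2.$$
The limiting gain is therefore at least $\frac14\ln\frac98$.

### 4.3 Weakly anisotropic noise

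The same triangle gives a gain when the noise is arbitrarily close to isotropic.

**Proposition 4.1.** *There is an absolute constant $c>0$ with the following property. For every $\chi>1$, some positive system with $n=4$ and noise condition number at most $\chi$ satisfies*
$$\Delta\mathcal J_4^*(I_2\otimes A,\,I_2\otimes\Sigma)-\Delta\mathcal J_2^*(A,\Sigma)\ge c\min\{1,\ln^2\chi\}.$$

The proof is in Appendix D. Lemma 3.3 gives $g(\chi)\le\frac1{32}\ln^2\chi$, so
$$\operatorname{err}(\chi)=\Theta\big(\min\{1,\ln^2\chi\}\big).$$
No intensive formula is exact for any $\chi>1$. On any bounded range of $\chi$, the worst-case error of the formula of [1] is within a constant factor of the best intensive one.

## 5 Discussion

### 5.1 The role of positivity

Positivity cannot be dropped. Let
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Sigma=\operatorname{diag}(\chi^{1/2},\chi^{-1/2}),\qquad a=\tfrac14\ln\chi .$$
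Then $B=A$ and $m=0$. For $u=(\alpha,\beta)$,
$$q(u)^2=\alpha^4+\beta^4+2\alpha^2\beta^2\cosh2a\ge4\alpha^2\beta^2\cosh^2a,$$
with equality when $\alpha=\beta$. Hence $\Delta\mathcal J_1^*=-\ln\cosh a$. For two copies, keeping one whole copy gives $\Delta\mathcal J=0$. So no intensive formula has bounded error on all symmetric systems.

Without symmetry, even the inequality $\Delta\mathcal J_k^*\le\mathcal S_k$ of [1] can fail. For $A=\begin{pmatrix}b&1\\0&b\end{pmatrix}$ with $b>0$ and $\Sigma=I$, we have $\mathcal S_1=0$ but $\Delta\mathcal J_1^*=\ln(1+\frac1{2b})$.

### 5.2 Exact closure

Imposing $WA=A_MW$ shrinks the set of coarse-grainings. The worst-case error of $\mathcal S_k$ on positive systems is then still at least $g(\chi)$. We make no claim about the other constants under that constraint.

## 6 Conclusion

For positive systems under orthogonal coarse-graining, the spectral formula has worst-case error exactly $g(\chi)$, which is unbounded in $\chi$. Optimizing the matrix that represents the noise reduces the uniform error to half a nat, and no intensive formula does better. The obstruction is that macro variables can combine equally noisy modes of systems that never interact. For $N$ systems, the supremum of the resulting gain is $(N-1)\ln\frac N{N-1}$.

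The examples that approach these last constants have large dimension and strongly anisotropic noise. For finite $\chi$ we have determined $\operatorname{err}(\chi)$ only up to a constant factor, and its exact value remains open.

## Appendix A. Estimates for $g$

**Proof of Lemma 3.3.** Put $\ell=\frac12\ln\chi$. Let $\mu_b$ be Lebesgue measure on $[0,\ell]$ plus an atom of mass $b$ at each endpoint. For $x\ge0$ we have $\int_x^\infty\operatorname{sech}=\arcsin(\operatorname{sech}x)$. Hence, for $t\in[0,\ell]$,
$$\int\operatorname{sech}(t-\tau)\,d\mu_b(\tau)=\pi+f_b(t)+f_b(\ell-t),\qquad f_b(x)=b\operatorname{sech}x-\arcsin(\operatorname{sech}x).$$
Recall that $y\le\arcsin y\le\frac\pi2y$ on $[0,1]$.

For $b=\pi/2$ the integral is at least $\pi$. Integrating in $t$ against any $p$ and using Fubini's theorem gives $v\ge\pi/(\ell+\pi)$.

For $b=1$ the integral is at most $\pi$ on $[0,\ell]$, and it decreases as $t$ moves away from this interval. Taking $p=\mu_1/(\ell+2)$ gives $v\le\pi/(\ell+2)$. This proves the two-sided estimate.

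Now put $a=\ell/2$. The choice $\tau=a$ gives $v\ge\operatorname{sech}a$. For equal masses at the two endpoints, the integral defining $v$ is
$$\frac{w\cosh a}{w^2+\sinh^2a},\qquad w=\cosh(\tau-a)\ge1 .$$
If $\sinh a\le1$, this is largest at $w=1$, where it equals $\operatorname{sech}a$. The condition $\sinh a\le1$ is equivalent to $\chi\le(1+\sqrt2)^4=17+12\sqrt2$. ∎

## Appendix B. The random orthogonal matrix

**Proof of Lemma 3.4.** Choose the matrix from Haar measure on $O(r)$, where $r=Nk$. Fix the pairs $(c_i,\xi_i)$ and write
$$T=\det(Z_{c_1}\xi_1,\dots,Z_{c_k}\xi_k)^2.$$
We first show that, for every integer $p\ge1$,
$$(\mathbb E\,T^p)^{1/p}\le(k+1)^{3pN}\binom rk^{-1}. \tag{B.1}$$

If an index occurs more than $N$ times, then $T=0$. Otherwise, reorder the vectors so that equal indices form consecutive groups, each of size at most $N$.

Consider a group with index $c$ and size $\nu$, preceded by $j$ vectors. Let $Q$ be the orthogonal projection of $\mathbb R^k$ onto the orthogonal complement of those $j$ vectors. If they are dependent, put $Q=0$. By Gram–Schmidt, $T$ is at most the product over all groups of
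$$\prod_{i\text{ in the group}}|QZ_c\xi_i|^2 .$$

Condition on the columns used by the earlier groups. There are at most $j$ of them, so $\zeta_c$ is uniform on the unit sphere of a subspace of dimension $b\ge r-j$. We have
$$|QZ_c\xi_i|^2=\zeta_c^T(\xi_i\xi_i^T\otimes Q)\zeta_c .$$
The matrix here is a projection of rank at most $k-j$. Its compression to the subspace is dominated by a projection of rank at most $k-j$ within that subspace.

For a uniform unit vector $\zeta$ in dimension $b$ and a projection $\Pi$ of rank $a$, the moments of the beta distribution give
$$\mathbb E|\Pi\zeta|^{2l}=\prod_{t=0}^{l-1}\frac{a+2t}{b+2t}\le\Big(\frac{a+2l}b\Big)^l .$$
Apply Hölder's inequality with $l=p\nu$. The conditional $p$-th moment of the group's factor is at most
$$\Big(\frac{k-j+2pN}{r-j}\Big)^{p\nu}.$$

Every position $i$ in the group satisfies $i-N\le j\le i-1$. Taking conditional expectations from the last group to the first gives
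$$(\mathbb E\,T^p)^{1/p}\le\prod_{i=1}^k\frac{k-i+1+3pN}{r-i+1}=\binom{k+3pN}{k}\binom rk^{-1}.$$
Since $\binom{k+M}k\le(k+1)^M$, this proves (B.1).

Now choose a finite set $\Xi$ of unit vectors in $\mathbb R^N$ whose convex hull contains the ball of radius $e^{-\epsilon/4}$. It depends only on $N$ and $\epsilon$. The determinant is linear in each $\xi_i$. So the maximum of $T$ over all unit vectors is at most $e^{\epsilon k/2}$ times its maximum over $\xi_i\in\Xi$.

A nonzero determinant requires distinct pairs $(c_i,\xi_i)$, and $T$ does not depend on their order. At most $2^{r|\Xi|}$ choices therefore matter. Summing their $p$-th moments and using (B.1), we find an orthogonal matrix with
$$\max T\le e^{\epsilon k/2}\,2^{Nk|\Xi|/p}\,(k+1)^{3pN}\binom rk^{-1}.$$
Fix $p\ge4N|\Xi|/\epsilon$, so that the second factor is at most $e^{\epsilon k/4}$. For large $k$ the third factor is also at most $e^{\epsilon k/4}$. ∎

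## Appendix C. The variational formula

**Proof of Lemma 3.5.** Put $G=\Sigma^{-1/4}H\Sigma^{-1/4}$. By (3.2), $H\succ0$ is admissible exactly when $u^TGu\le1$ on $\mathcal K$. The matrices $AH^{-1}$ and $BG^{-1}$ are similar.

(1) *Lower bound.* If the columns of $U$ lie in $\mathcal K$, then eigenvalue interlacing and Hadamard's inequality give
$$\det U^TBU\le\det(U^TGU)\prod_{i\le k}\lambda_i(BG^{-1})\le\prod_{i\le k}\lambda_i(BG^{-1}).$$
Hence $\Delta\mathcal J_k^*\le\mathcal R_k$.

(2) *Upper bound.* Let $X$ maximize $\sigma_k$ on the compact convex hull of $\{zz^T:z\in B^{1/2}\mathcal K\}$. Write $X=\mathbb E\,zz^T$ for a finitely supported distribution on $B^{1/2}\mathcal K$. By (3.1), $k$ independent samples have expected Gram determinant $k!\,\sigma_k(X)$. Therefore
$$0<k!\,\sigma_k(X)\le V_k .$$

Let $C=\nabla\sigma_k(X)/(k\sigma_k(X))$. The eigenvalues of $\nabla\sigma_k(X)$ are the elementary symmetric functions of degree $k-1$ in all but one eigenvalue of $X$. They are positive because $\operatorname{rank}X\ge k$. Thus $C\succ0$, and Euler's identity gives $\operatorname{tr}CX=1$.

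Optimality of $X$ gives $z^TCz\le1$ on $B^{1/2}\mathcal K$. So $G=B^{1/2}CB^{1/2}$ is admissible, and $BG^{-1}$ is similar to $C^{-1}$.

Concavity and homogeneity of $\sigma_k^{1/k}$ imply, for every $Y\succeq0$,
$$\sigma_k(Y)^{1/k}\le\sigma_k(X)^{1/k}\operatorname{tr}CY .$$
Let $Y$ be $C^{-1}$ with all but its $k$ largest eigenvalues set to zero. Then $\operatorname{tr}CY=k$, and
$$\prod_{i\le k}\lambda_i(C^{-1})\le k^k\sigma_k(X)\le\frac{k^k}{k!}V_k<e^kV_k .$$

(3) *Intensivity.* The admissible set is convex. So is the function
$$H\mapsto\sum_{i\le k}\ln\lambda_i(AH^{-1})=\max_W\big[\ln\det WAW^T-\ln\det WHW^T\big].$$
For $N$ copies, both are invariant under signed permutations of the copies. Averaging over this group shows that it suffices to consider $H=I_N\otimes H_0$.

Such an $H$ is admissible exactly when $H_0$ is, and it repeats each eigenvalue of $AH_0^{-1}$ exactly $N$ times. Hence $\mathcal R_{Nk}$ of the copies equals $\mathcal R_k$ of one system. ∎

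## Appendix D. Weak anisotropy

**Proof of Proposition 4.1.** Let $D=\operatorname{diag}(1,2,3,4)$. Let $C_{ij}=|i-j|$ for $i,j\le3$, and let the fourth row and column of $C$ vanish. For small $s,\delta>0$, take
$$h=sD,\qquad B=I+s^2\delta C.$$
This system is positive and has noise condition number $e^{6s}$. For two copies, replace $D$ and $C$ by $I_2\otimes D$ and $I_2\otimes C$.

In either system, let $U$ have orthonormal columns and put $P=UU^T$. Expanding (3.3) gives, uniformly in $P$,
$$\ln\rho(U)=s^2\psi(P)+O(s^3),\qquad \psi(P)=\delta\operatorname{tr}PC-\tfrac14\|DP-PD\|_F^2 .$$

Let $P_0$ be an orthogonal projection commuting with $D$, and work in a common orthonormal eigenbasis. The compression of $C$ to each eigenspace of $D$ is zero, so $\operatorname{tr}P_0C=0$.

A projection within $O(\delta)$ of $P_0$ has the form $P_0+\delta Y+O(\delta^2)$. Here $Y$ is bounded and symmetric, with nonzero entries only between the range and the kernel of $P_0$. Every such $Y$ occurs. With $a$ indexing the range and $b$ the kernel,
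$$\psi(P)=\delta^2\sum_{a,b}\Big(2C_{ab}Y_{ab}-\tfrac12(D_{aa}-D_{bb})^2Y_{ab}^2\Big)+O(\delta^3).$$
The maximum of the sum over $Y$ is
$$2\sum_{a,b:\ D_{aa}\ne D_{bb}}\frac{C_{ab}^2}{(D_{aa}-D_{bb})^2}. \tag{D.1}$$

*One copy.* A maximizer $P$ of rank two has $\psi(P)\ge0$, because diagonal projections give zero. Its off-diagonal part $P'$ therefore satisfies
$$\tfrac14\|P'\|_F^2\le\delta\|C\|_F\|P'\|_F ,$$
so $P'=O(\delta)$. Since $P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$, the maximizer is within $O(\delta)$ of a diagonal projection $P_0$.

For diagonal $P_0$, (D.1) is twice the number of edges in a cut of the triangle on $\{1,2,3\}$. Hence $\max\psi\le4\delta^2+O(\delta^3)$.

*Two copies.* Let $P_0$ project onto the four vectors $\xi_i\otimes e_i$ of Section 4.2. Its kernel is spanned by the vectors $\xi_j^\perp\otimes e_j$. Each of the six ordered pairs $i\ne j$ in $\{1,2,3\}$ contributes $2\langle\xi_i,\xi_j^\perp\rangle^2=3/2$ to (D.1). Hence $\max\psi\ge9\delta^2-O(\delta^3)$.

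The gain is therefore at least
$$s^2\Big(\tfrac94\delta^2-\tfrac42\delta^2-O(\delta^3)\Big)-O(s^3).$$
Fix $\delta$ small. There are then constants $c',s_0>0$ such that the gain is at least $c's^2$ for $0<s\le s_0$. Take $s=\min\{s_0,\frac16\ln\chi\}$. ∎
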